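# Product-limit estimators for a mixture with varying concentrations under subject-specific and component-specific censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifetimes from a mixture with known varying concentrations are censored by the minimum of two independent censors. The unknown distribution of one censor depends on the unobserved component, and that of the other depends arbitrarily on the subject. For concentrations that have a limit distribution and lie in its support, we find a necessary and sufficient condition for consistent estimation of a component on an interval where all survival functions are bounded away from zero. Under a slightly stronger condition, the minimax rate in the uniform norm is $n^{-1/2}$, with no smoothness or separation assumptions. For two components, an estimator given by a linear program is minimax up to a constant factor for every finite design. Asymptotic normality is obtained under the stronger condition and additional assumptions on the hazard rates.

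## 1. Introduction

In medical and actuarial studies one often knows only the probabilities that a subject belongs to each of several populations. For censored lifetimes, the Kaplan–Meier estimator [1] then has to be modified. The known modifications rest on two different assumptions.

Maĭboroda and Khizanov [2] substitute weighted empirical distributions into the product-integral of Gill and Johansen [3]. They prove uniform consistency, and asymptotic normality is proved in [4]. In their model the censoring may depend on the component, but not on the subject. Concentrations taking finitely many values are treated by Ryzhov [5] and in work on kin-cohort studies [6, 7]. The simplest estimator in that setting is a linear combination of the Kaplan–Meier estimators of the groups. It allows the censoring to depend on the group, but in general not on the component.

In practice both mechanisms may act together. The length of follow-up depends on the date of entry or on the clinic, which also determine the concentrations, while drop-out depends on the hidden state of the patient. Each of the two estimators can be inconsistent under the assumption of the other (Section 7). We know of no earlier treatment of the joint model. The closest is the approach of Ying [8], which allows censoring to depend on latent factors and covariates but needs a second proxy for the latent factors.

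We determine when a component can be estimated in the joint model. Linear independence of the concentrations is no longer enough, and the answer depends on the quadrics passing through the concentration vectors. The main difficulty is a nuisance function, the composition of the population still at risk. It need not be smooth, and the death hazards say nothing about it where the hazards of the components coincide. Under a condition on the design, we nevertheless obtain the rate $n^{-1/2}$ uniformly on intervals where the survival functions stay away from zero.

Several devices are borrowed. Weights recomputed on the risk set go back to Aalen [9]. Integrated residuals are balanced against total variation by Davies and Kovac [10]. Level-crossing partitions are used in pathwise stochastic integration [11]. Fitting a rational function by clearing its denominator is due to Levy [12], and our dimension count follows the one used in phase retrieval [13].

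Section 2 contains the model and the results. Auxiliary facts are collected in Section 3, and the theorems are proved in Sections 4–6. Examples are given in Section 7.

## 2. Setting of the problem

Each of the independent subjects $O_1,\dots,O_n$ belongs to one of $M$ components. The number $\operatorname{ind}(O_j)$ of the component is not observed. The concentrations $w_j^m=\mathsf P(\operatorname{ind}(O_j)=m)$ are known and form a vector $w_j$ in the unit simplex $S\subset\mathbb R^M$.

Given $\operatorname{ind}(O_j)=m$, the lifetime $\xi_j$ and two censors $c_j,d_j$ are independent positive random variables with distributions $F_m$, $G_m$, $K_j$, respectively. All these distributions are unknown. We observe only
$$X_j=\min(\xi_j,c_j,d_j),\qquad \delta_j=\mathbb 1\{\xi_j\le\min(c_j,d_j)\}.$$
Both $w_j$ and $K_j$ may depend on $n$. If all $K_j$ coincide, this is the model of [2]. If all $G_m$ coincide, censoring is independent of the lifetime but may differ between subjects.

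Fix a component $k$ and a horizon $T$. We write $\|\cdot\|_\infty$ and $\|\cdot\|_v$ for the uniform norm and the total variation on $[0,T]$, and $|\cdot|$ for the Euclidean norm of a vector or matrix. Further, $e_k$ is the $k$th vertex of $S$, $\mathbf 1=(1,\dots,1)$, and $\bar F=1-F$. Put
$$Y_m(t)=\bar F_m(t-)\bar G_m(t-),\qquad N_m(dt)=\bar G_m(t-)F_m(dt),\qquad \Lambda_m(dt)=\frac{F_m(dt)}{\bar F_m(t-)},$$
and let $Y,N,\Lambda$ be the corresponding vectors. For $0<\sigma<1$, let $\mathcal P_\sigma$ be the class of models with $Y_m(T)\ge\sigma$ and $\bar K_j(T-)\ge\sigma$ for all $m$ and $j$. The minimax risk is
$$\mathcal R_n(\sigma)=\inf_{\hat F}\sup_{\mathcal P_\sigma}\mathsf E\|\hat F-F_k\|_\infty .$$

The factor $\bar K_j(t-)$ cancels in the observable hazard of $O_j$:
$$A_j(dt):=\frac{\mathsf P(X_j\in dt,\ \delta_j=1)}{\mathsf P(X_j\ge t)}=\frac{\langle w_j,N(dt)\rangle}{\langle w_j,Y(t)\rangle}.\tag{1}$$
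This is a ratio of two linear forms in $w_j$, and its value at $e_k$ is $\Lambda_k(dt)$. Comparing two such ratios leads to the following notion.

**Definition 2.1.** A quadratic form is called *masking* if it can be written as
$$q(w)=\langle w,u\rangle\langle w,z\rangle-\langle w,u'\rangle\langle w,y\rangle,\tag{2}$$
where $u,u',z,y\in\mathbb R^M$ and all entries of $y$ are positive.

Replacing $(z,u')$ by $(z+ay,u'+au)$ with large $a$, one can make the entries of $z$ positive as well.

The asymptotic results use the following assumption.

**(D)** The empirical distribution of $w_1,\dots,w_n$ converges weakly to a measure $\mu$, and all $w_j$ lie in the support $\mathcal D$ of $\mu$.

**Theorem 2.1.** *Let (D) hold.*

(i) *Suppose some masking form vanishes on $\mathcal D$ but not at $e_k$. Then $F_k$ is not identifiable: for some $\sigma$, two models in $\mathcal P_\sigma$ with different fixed values of $F_k(T)$ give the same distribution of the data for all $n$.*

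(ii) *Suppose every masking form vanishing on $\mathcal D$ vanishes at $e_k$. Then $\mathcal R_n(\sigma)\to0$ for every $\sigma$.*

(iii) *Suppose no nonzero masking form vanishes on $\mathcal D$. Then $\mathcal R_n(\sigma)\asymp n^{-1/2}$ for every $\sigma$.*

**Corollary 2.1.** (a) *If $M=2$, then $F_k$ is identifiable if and only if $e_k\in\mathcal D$ or $\mathcal D$ has at least three points.*

(b) *Let $M\ge3$ and let $\mathcal D$ consist of $r$ points. If $r\ge4M-6$, case (iii) holds for Lebesgue almost all designs in $S^r$. If $r<4M-6$, case (i) holds on a nonempty open set of designs.*

(c) *For all $M\ge2$ and $r$, almost every $r$-point design falls under (i) or (iii).*

Thus, for almost every grouped design, a component is either unidentifiable or estimable at the parametric rate.

The estimator behind Theorem 2.1 depends on $\mu$ and $\sigma$ and is constructed in Section 4. We now define a second estimator, which needs neither (D) nor any tuning constant.

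For a right continuous step function $g$ with $g(0)=0$, put
$$g^+(t)=\max_{s\le t}g(s),\qquad \Pi[g](t)=1-\prod_{s\le t}\bigl(1-\Delta g^+(s)\bigr)_+ .$$
The function $\Pi[g]$ is nondecreasing, with values in $[0,1]$.

Let $x_j=w_j\otimes w_j$ and $x_0=e_k\otimes e_k$. For $p\in[0,1]^n$ define
$$\Sigma(p)=I+\sum_{j=1}^np_jx_jx_j^\top,\qquad \rho(p)=\bigl(x_0^\top\Sigma(p)^{-1}x_0\bigr)^{1/2},\qquad \rho_n=\rho(1,\dots,1).$$
If $|q|$ denotes the norm of the symmetric matrix of a quadratic form $q$, then
$$\rho(p)=\max\Bigl\{q(e_k):\ |q|^2+\sum_jp_jq(w_j)^2\le1\Bigr\}.\tag{3}$$

Put $R_j(t)=\mathbb 1\{X_j\ge t\}$, $R(t)=(R_j(t))_{j\le n}$ and $\hat\rho=\rho(R(T))$. The weight coefficients are
$$b_j(t)=R_j(t)\,x_j^\top\Sigma(R(t))^{-1}x_0 .$$
For a function $z:[0,T]\to\mathbb R^M$ with $z_k\equiv1$, let
$$r_m(z;t)=\sum_{j:X_j\le t}\delta_j\,b_j(X_j)\,\langle w_j,z(X_j)\rangle\,w_j^m .$$
Write $\|f\|_b=|f(T)|+\|f\|_v$, and let $\hat z$ minimize
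$$\Phi(z)=\sum_{m\ne k}\|r_m(z;\cdot)\|_\infty+\hat\rho\,\max_m\|z_m\|_b .$$
It suffices to consider step functions determined by their values at the observed death times, so this is a finite linear program. The estimator is
$$\hat F_k=\Pi[r_k(\hat z;\cdot)].\tag{4}$$

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $n$, $M$, all concentrations, and all distributions with $Y_k(T)>0$,*
$$\mathsf E\|\hat F_k-F_k\|_\infty\le\frac{CM^3}{Y_k(T)^2}\,\rho(p),\qquad p_j=\mathsf P(X_j\ge T).\tag{5}$$
*If $M=2$, then for all $n$ and all concentrations*
$$c_\sigma\rho_n\le\mathcal R_n(\sigma)\le\sup_{\mathcal P_\sigma}\mathsf E\|\hat F_k-F_k\|_\infty\le C_\sigma\rho_n,\tag{6}$$
*with positive constants depending only on $\sigma$. The lower bound remains valid on the subclass of models in which either all $K_j$ or all $G_m$ coincide.*

By (3), $\rho_n=O(n^{-1/2})$ if (D) holds and every quadratic form vanishing on $\mathcal D$ vanishes at $e_k$. For $M=2$ this covers all identifiable cases. The last assertion of the theorem shows that, for two components, handling both mechanisms together costs no more in order than handling one of them without knowing which.

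The last theorem gives confidence intervals for $F_k(T)=1-e^{-\Lambda_k(T)}$ when lifetimes are continuous.

**Theorem 2.3.** *Assume (D) and case (iii), and let the model belong to $\mathcal P_\sigma$ for all $n$. Suppose that, for some $c>0$ and $\kappa\ge1$ not depending on $n$,*

- *each $\Lambda_m$ has a density on $[0,T]$ with values in $[c,1/c]$;*
- *on every interval $I\subset[0,T]$, one of the functions $\Lambda_m-\Lambda_1$ has oscillation at least $c|I|^\kappa$.*

*Then the statistics (18) satisfy $\hat s=O_P(n^{-1/2})$ and $(\check\Lambda-\Lambda_k(T))/\hat s\Rightarrow N(0,1)$.*

The second assumption holds, for example, if two of the hazard rates are different analytic functions on $[0,T]$. They are allowed to cross. No smoothness of $G_m$ or $K_j$ is required.

## 3. Auxiliary results

Put $D_j(t)=\delta_j\mathbb 1\{X_j\le t\}$ and $Z_j=D_j-\int R_j\,dA_j$. By (1) and the theory of counting processes [14, Chapter II], the $Z_j$ are orthogonal square integrable martingales with $d\langle Z_j\rangle\le R_j\,dA_j$. For bounded predictable $f_j$, Doob's inequality gives
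$$\mathsf E\Bigl\|\sum_j\int_0^\cdot f_j\,dZ_j\Bigr\|_\infty^2\le4\,\mathsf E\sum_j\int_0^Tf_j^2R_j\,dA_j=4\,\mathsf E\sum_j\int_0^Tf_j^2\,dD_j.\tag{7}$$

**Lemma 3.1.** *Let $f$ and $g$ have bounded variation, and let $g$ be right continuous. For $a<t\le b$,*
$$\Bigl|\int_{(a,t]}f\,dg\Bigr|\le\bigl(|f(b)|+\operatorname{Var}_{(a,b]}f\bigr)\sup_{a<s\le t}|g(s)-g(a)|.$$

*Proof.* For a step function $f$ and $b=t$ this is Abel's summation. A general $f$ is a uniform limit of step functions with the same value at $t$ and no larger variation. Finally, $|f(t)|\le|f(b)|+\operatorname{Var}_{[t,b]}f$. ∎

**Lemma 3.2.** *For a step function $g$ as in Section 2, $\|\Pi[g]-F_k\|_\infty\le3\|g-\Lambda_k\|_\infty$.*

*Proof.* Let $\epsilon=\|g-\Lambda_k\|_\infty$. Since $\Lambda_k$ is nondecreasing, $\|g^+-\Lambda_k\|_\infty\le\epsilon$. Put $P(t)=\prod_{s\le t}(1-\Delta g^+(s))$, and let $t_0$ be the first time at which $\Delta g^+\ge1$. The Duhamel equation [3] states that
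$$\bar F_k(t)-P(t)=\int_{(0,t]}P(s-)\prod_{(s,t]}(1-d\Lambda_k)\;d(g^+-\Lambda_k)(s).$$
For $t\le t_0$ the integrand is a product of two monotone functions with values in $[0,1]$. By Lemma 3.1 the integral is at most $3\epsilon$ in absolute value. For $t\ge t_0$ we have $\Pi[g](t)=1$ and $\bar F_k(t)\le\bar F_k(t_0)-P(t_0)\le3\epsilon$. ∎

**Lemma 3.3.** *Let $q$ have the form (2) with $y,z\in[\sigma,1]^M$, and let $a>0$ satisfy $a|u|,a|u'|\le\sigma/4$. Then there are two models in $\mathcal P_\sigma$ whose values of $F_k(T)$ differ by at least $a|q(e_k)|$, while the Kullback–Leibler divergence between the laws of the data is at most $8a^2\sigma^{-2}\sum_jq(w_j)^2$. If $z=\mathbf 1$, all $K_j$ coincide in the first model and all $G_m$ coincide in the second.*

*Proof.* In the first model put
$$F_m\{T\}=\tfrac12+\frac{au_m}{y_m},\qquad G_m\{T/2\}=1-y_m,\qquad K_j\{T/2\}=1-\langle w_j,z\rangle,$$
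and place all remaining mass at $2T$. The second model is obtained by interchanging $(u,y)$ and $(u',z)$. The values of $F_k(T)$ differ by $aq(e_k)/(y_kz_k)$.

The observation $(X_j,\delta_j)$ equals $(T/2,0)$ with probability $1-\langle w_j,y\rangle\langle w_j,z\rangle$ in both models. Its other two values, $(T,1)$ and $(2T,1)$, have probabilities at least $\sigma^2/4$, and these differ between the models by $\pm aq(w_j)$. Bound each Kullback–Leibler divergence by the $\chi^2$-divergence and sum over $j$. ∎

## 4. Proof of Theorem 2.1

In case (i), take $y,z$ positive and rescale them into $(0,1]^M$. Lemma 3.3 then gives the assertion. The lower bound in (iii) holds because $\mathcal P_\sigma$ contains the Bernoulli experiment: take no censoring and all $F_m$ equal and supported by $\{T,2T\}$.

It remains to construct estimators. We assume the condition of (ii), which follows from that of (iii). Constants $C$ depend only on $\mu$ and $\sigma$, and constants $C_\Psi$ also depend on the function $\Psi$ introduced below.

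### 4.1. Inversion at a fixed time

Let $L$ be the linear span of $\mathcal D$. If $u\perp L$, the masking form $\langle w,u\rangle\langle w,\mathbf 1\rangle$ vanishes on $\mathcal D$, so $u_k=0$. Hence $e_k\in L$. In case (iii), $L=\mathbb R^M$.

Let $\mathcal N$ be the weakly compact set of probability measures $\nu$ on $\mathcal D$ such that
$$\int q^2d\nu\ge\frac{\sigma^2}4\int q^2d\mu\quad\text{for all quadratic forms }q.\tag{8}$$
Consider the $M^2\times M$ matrices $\phi(w)=(w\otimes w)w^\top$ and $H(\nu)=\int\phi\,d\nu$. The matrix $H(\nu)$ vanishes on $L^\perp$, and $(u\otimes\mathbf 1)^\top H(\nu)u=\int\langle w,u\rangle^2d\nu$. By (8), $|u|\le C|H(\nu)u|$ for $u\in L$ and $\nu\in\mathcal N$. Thus the pseudoinverse $H(\nu)^+$ is a bounded Lipschitz function of $H(\nu)$.

For $\nu\in\mathcal N$, $y\in[\sigma,1]^M$ and $\lambda\in\mathbb R^M$, put $\ell_\lambda(w)=\sum_mw^my_m\lambda_m/\langle w,y\rangle$. Define three linear maps, which depend on $(\nu,y)$:
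$$\alpha(\lambda)=\int\ell_\lambda\,d\nu,\qquad\beta(\lambda)=\lambda_k-\alpha(\lambda),\qquad\gamma(\lambda)=\int(\phi-H(\nu))\,\ell_\lambda\,d\nu .$$
When $\lambda$ is a vector of hazards, $\alpha$ and $\gamma$ can be estimated directly. Our aim is to recover $\beta$ from $\gamma$ without knowing $y$.

Let $u$ be the orthogonal projection onto $L$ of the vector with entries $y_m(\lambda_m-\alpha(\lambda))$. Then $\ell_\lambda(w)-\alpha(\lambda)=\langle w,u\rangle/\langle w,y\rangle$ on $\mathcal D$, and so
$$\gamma(\lambda)=\int\phi(w)\frac{\langle w,u\rangle}{\langle w,y\rangle}\,d\nu,\qquad\gamma(\lambda)y=H(\nu)u,\qquad\beta(\lambda)=\frac{u_k}{y_k}.\tag{9}$$
For a matrix $v$, let $\gamma^-(v)$ be the vector with entries $(H(\nu)^+vy)_m/y_m$. Then $\gamma^-\gamma(\lambda)=(u_m/y_m)_m$, whence
$$\gamma\gamma^-\gamma=\gamma,\qquad\beta\gamma^-\gamma=\beta.\tag{10}$$
The maps $\alpha,\beta,\gamma,\gamma^-$ are bounded and Lipschitz in $(\nu,y)$, with the total variation distance used for $\nu$.

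**Lemma 4.1.** *Let $\varepsilon>0$; in case (iii), $\varepsilon=0$ is also allowed. There is a smooth compactly supported $\psi$ such that the function $\Psi(v,H)=|v|\,\psi(v/|v|,H)$, with $\Psi(0,H)=0$, satisfies*
$$|\Psi(\gamma(\lambda),H(\nu))-\beta(\lambda)|\le\varepsilon|\gamma(\lambda)|$$
*for all $\nu\in\mathcal N$, $y\in[\sigma,1]^M$, $\lambda\in\mathbb R^M$.*

*Proof.* By (10) and homogeneity it suffices to consider $|\gamma(\lambda)|=1$. The corresponding triples $(v,H,x)=(\gamma(\lambda),H(\nu),\beta(\lambda))$ form a compact set $\mathcal K$, because $\lambda$ may be replaced by the bounded vector $\gamma^-\gamma(\lambda)$.

Take such a triple, with $y,u$ as in (9), and suppose that some $z,u'\in\mathbb R^M$ satisfy
$$vz=Hu'.\tag{11}$$
Let $q$ be the masking form (2). Equation (11) says that $\int(w\otimes w)\,q(w)\langle w,y\rangle^{-1}d\nu=0$. Multiplying by the coefficient vector of $q$ gives $\int q^2\langle w,y\rangle^{-1}d\nu=0$. By (8), $q$ vanishes on $\mathcal D$.

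In case (ii) it follows that $u_kz_k=u'_ky_k$. Apply this to the vectors $z,u'$ given by (9) for any other representation of the same pair $(v,H)$. We see that $(v,H)$ determines $x$. A function with compact graph is continuous. Approximate it within $\varepsilon$ by a polynomial and multiply by a smooth cutoff to obtain $\psi$.

In case (iii), $q$ is the zero polynomial. The vector $u$ is not a multiple of $y$, since $v\ne0$ and $\langle w,u\rangle/\langle w,y\rangle$ has $\nu$-mean zero. Unique factorization therefore gives $(z,u')=a(y,u)$ for some $a$. Hence the linear system (11), with $z_k=1$, has the unique solution $(y,u)/y_k$, and its matrix has full column rank. Its least squares solution is then a smooth function of $(v,H)$ near the projection of $\mathcal K$. Let $\psi$ be the coordinate $u'_k$ of this solution, multiplied by a smooth cutoff equal to one on that projection. ∎

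Primes on $\Psi$ denote derivatives in $v$. For $i\le3$, the $i$th derivative of $\Psi$ and its gradient in $H$ are bounded by $C_\Psi|v|^{1-i}$. In particular, $\Psi$ is Lipschitz in $v$, and for $v\ne0$
$$|\Psi(v+s,H)-\Psi(v,H)-\Psi'(v,H)s|\le C_\Psi|s|^2/|v|.\tag{12}$$
Here Taylor's formula is used for $|s|\le|v|/2$, and the Lipschitz bound otherwise.

### 4.2. Inversion along a path

Let $t\mapsto\nu_t\in\mathcal N$ have variation at most $8/\sigma^2$ on $[0,T]$. A subscript $t$ on $\alpha,\beta,\gamma,\gamma^-$ refers to $(\nu_t,Y(t))$. Put
$$H_t=H(\nu_t),\qquad A(t)=\int_{(0,t]}\alpha_s(d\Lambda(s)),\qquad V(t)=\int_{(0,t]}\gamma_s(d\Lambda(s)).\tag{13}$$
On $\mathcal P_\sigma$ we have $\Lambda_m(T)\le1/\sigma$.

Given $0=\tau_0<\dots<\tau_J\le T$, put $\tau_{J+1}=\infty$ and $I_l=(\tau_{l-1},\tau_l]$ for $1\le l\le J$. We write $V(I_l)$ for the increment of $V$ over $I_l$, and similarly for other functions.

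**Lemma 4.2.** *Suppose that $|V(s)-V(\tau_l)|\le\omega$ whenever $0\le l\le J$, $\tau_l\le s<\tau_{l+1}$ and $s\le T$. Then*
$$\sup_{t\le T}\Bigl|A(t)+\sum_{l\ge1:\,\tau_l\le t}\Psi(V(I_l),H_{\tau_l})-\Lambda_k(t)\Bigr|\le C\varepsilon+C_\Psi\omega .$$

*Proof.* The functions $\beta_t,\gamma_t,\gamma^-_t$ have norm and variation at most $C$. Put $\Lambda^*=\int\gamma_s^-(dV(s))$. Then $\|\Lambda^*\|_v\le C$, and (10) gives
$$dV=\gamma_s(d\Lambda^*),\qquad d(\Lambda_k-A)=\beta_s(d\Lambda^*).$$
By Lemma 3.1,
$$|\Lambda^*(s)-\Lambda^*(\tau_l)|\le C\omega\qquad(\tau_l\le s<\tau_{l+1},\ s\le T).\tag{14}$$
The same bound follows for the increments of $\Lambda_k-A$. This takes care of the incomplete interval ending at $t$.

For a complete interval,
$$V(I_l)-\gamma_{\tau_l}(\Lambda^*(I_l))=\int_{(\tau_{l-1},\tau_l)}(\gamma_s-\gamma_{\tau_l})(d\Lambda^*(s)).$$
The integrand vanishes at $\tau_l$, so a large jump there does no harm. By (14) and Lemma 3.1, the norm of the integral is at most $C\omega\operatorname{Var}_{I_l}\gamma$. In the same way,
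$$|(\Lambda_k-A)(I_l)-\beta_{\tau_l}(\Lambda^*(I_l))|\le C\omega\operatorname{Var}_{I_l}\beta .$$
Lemma 4.1 with $\lambda=\Lambda^*(I_l)$ now yields
$$|\Psi(V(I_l),H_{\tau_l})-(\Lambda_k-A)(I_l)|\le C\varepsilon|\Lambda^*(I_l)|+C_\Psi\,\omega\,(\operatorname{Var}_{I_l}\gamma+\operatorname{Var}_{I_l}\beta).$$
It remains to sum over $l$. ∎

### 4.3. The estimator

Divide the subjects into a main half and a pilot half by independent fair coins. Let $n_t$ be the number of subjects of the main half with $X_j\ge t$. Let $\hat\nu_t$ be the empirical distribution of their concentrations, with $\hat\nu_t=0$ if $n_t=0$, and put $\hat H_t=H(\hat\nu_t)$. With sums over the main half, define
$$\hat A(t)=\sum_j\int_{(0,t]}\frac{dD_j(s)}{n_s},\qquad\hat V(t)=\sum_j\int_{(0,t]}\frac{\phi(w_j)-\hat H_s}{n_s}\,dD_j(s).$$
A superscript $\circ$ marks the same objects for the pilot half.

For $h>0$, let $\tau_0=0$ and let $\tau_l$ be the first $t>\tau_{l-1}$ with $|\hat V^\circ(t)-\hat V^\circ(\tau_{l-1})|\ge h$. We keep the points $\tau_1,\dots,\tau_J$ that do not exceed $T$ and put
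$$\tilde\Lambda_k(t)=\hat A(t)+\sum_{l\ge1:\,\tau_l\le t}\Psi(\hat V(I_l),\hat H_{\tau_l}).$$
The estimator of $F_k$ is $\Pi[\tilde\Lambda_k]$. Averaging it over the coins removes the randomization without increasing the risk.

From now on, $\nu_t$ is the probability measure with masses proportional to $\mathsf P(X_j\ge t)$ at the points $w_j$. These probabilities are monotone in $t$ and lie in $[\sigma^2,1]$, so $\nu_t$ has variation at most $2/\sigma^2$. The restrictions of quadratic forms to $\mathcal D$ form a finite-dimensional space on which $\int q^2d\mu$ is positive definite. By (D), for large $n$ all $\nu_t$ therefore satisfy (8), even with the constant $\sigma^2/2$. Define $H_t,A,V$ by (13).

For any function $f$ with $|f|\le1$,
$$\mathsf E\sup_{t\le T}|\hat\nu_t(f)-\nu_t(f)|^2\le C/n.\tag{15}$$
Indeed, let $S_t(f)=n_t\hat\nu_t(f)$. Symmetrization, followed by Doob's inequality after ordering the $X_j$, gives $\mathsf E\sup_t|S_t(f)-\mathsf ES_t(f)|^2\le16n$. Moreover, $\mathsf En_t\ge\sigma^2n/2$ and
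$$\hat\nu_t(f)-\nu_t(f)=\frac{S_t(f)-\mathsf ES_t(f)-\hat\nu_t(f)(n_t-\mathsf En_t)}{\mathsf En_t}.$$

By (1), the compensators of $\hat A$ and $\hat V$ are given by (13) with $\hat\nu_s$ in place of $\nu_s$. Denote them by $A+B_0$ and $V+B$, so that
$$\hat A=A+B_0+W_0,\qquad\hat V=V+B+W.$$
Let $\mathcal G$ be generated by the coins and the pilot data. The processes $W_0,W$ remain martingales when $\mathcal G$ is added to the filtration at time zero.

Chebyshev's inequality gives $\mathsf E[\mathbb 1\{n_s>0\}/n_s]\le C/n$. We use this and (7) for the martingales, and (15) with Minkowski's integral inequality for $B_0$ and $B$. This yields
$$\mathsf E\bigl(\|W_0\|_\infty^2+\|W\|_\infty^2+\|B_0\|_v^2+\|B\|_v^2+\|\hat H-H\|_\infty^2\bigr)\le C/n.\tag{16}$$
The same bound holds for the pilot half.

The times $\tau_l\wedge T$ are $\mathcal G$-measurable, and they are stopping times for the pilot martingale. Orthogonality of martingale increments and (16) therefore give
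$$\mathsf E\sum_{l\le J}\bigl(|W(I_l)|^2+|(\hat V^\circ-V)(I_l)|^2\bigr)\le C/n.\tag{17}$$

We compare $\Psi(\hat V(I_l),\hat H_{\tau_l})$ with $\Psi(V(I_l),H_{\tau_l})$. Replacing $\hat H$ by $H$ and removing $B$ changes the sum over $l$ by at most
$$C_\Psi\bigl(\|\hat H-H\|_\infty\|\hat V\|_v+\|B\|_v\bigr).$$
Since $\|\hat V\|_v\le2\hat A(T)$, the mean of this quantity is at most $C_\Psi n^{-1/2}$ by (16). There remain the differences
$$\Psi(V(I_l)+W(I_l),H_{\tau_l})-\Psi(V(I_l),H_{\tau_l}).$$

Suppose first that $|V(I_l)|\ge h/2$. By (12), the difference equals $\Psi'(V(I_l),H_{\tau_l})W(I_l)$ up to an error of at most $C_\Psi|W(I_l)|^2/h$. The coefficients of $W(I_l)$ are bounded and $\mathcal G$-measurable. By Doob's inequality, the largest partial sum of these linear terms, in absolute value, has mean at most $C_\Psi n^{-1/2}$.

Suppose next that $|V(I_l)|<h/2$. Then $|(\hat V^\circ-V)(I_l)|>h/2$, and the absolute value of the difference is at most
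$$C_\Psi|W(I_l)|\le\frac{C_\Psi}h\bigl(|W(I_l)|^2+|(\hat V^\circ-V)(I_l)|^2\bigr).$$

Finally, Lemma 4.2 applies with $\omega=h+2\|\hat V^\circ-V\|_\infty$. Together with (16) and (17), this gives
$$\mathsf E\|\tilde\Lambda_k-\Lambda_k\|_\infty\le C\varepsilon+C_\Psi\Bigl(h+\frac1{\sqrt n}+\frac1{nh}\Bigr)$$
uniformly on $\mathcal P_\sigma$. Take $h=n^{-1/2}$ and apply Lemma 3.2. The choice $\varepsilon=0$ proves (iii). Letting $\varepsilon=\varepsilon_n$ tend to zero sufficiently slowly proves (ii). ∎

### 4.4. Proof of Corollary 2.1

(a) For $M=2$ every quadratic form is masking, because $y,z$ may be taken to be a basis. A nonzero binary quadratic form has at most two zeros in $S$. Any set of one or two points of $S$ is the zero set of such a form.

(b) We use standard facts on semialgebraic sets [15]. Masking forms have rank at most four. For $M\ge3$, the forms of rank at most four and norm one make up a set of dimension $4M-7$. The zeros of each such form in $S$ have dimension at most $M-2$. Hence the designs violating (iii) form a set of dimension at most $4M-7+r(M-2)$. This is less than $r(M-1)$ if $r\ge4M-6$.

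Now let $r\le4M-7$. Choose generic parameters in (2), subject to the open conditions $y>0$ and $q(e_1)>0>q(e_2)$. Then $q$ is irreducible, $q(e_k)\ne0$, and $u,u',y,z$ span a space of dimension $\min(M,4)$. The differential of $(u,u',y,z)\mapsto q$ has as its image the space $\mathcal T$ of quadratic forms in the ideal of these four linear forms. Its dimension is $4M-6$.

Since $q$ is irreducible and changes sign inside $S$, only multiples of $q$ vanish at all its zeros inside $S$. So we can choose $r$ of these zeros at which the evaluations are linearly independent on $\mathcal T$. By the implicit function theorem, every nearby design is annihilated by a nearby masking form, which does not vanish at $e_k$.

(c) The designs falling under neither (i) nor (iii) form a semialgebraic set. If it has positive measure, it has an interior point $(v_1,\dots,v_r)$ with all $v_i$ inside $S$. Let $q\ne0$ be a masking form vanishing at these points. There are matrices $g$ arbitrarily close to the identity with $q(ge_k)\ne0$. The form $q(gw)$ is masking and vanishes at the points $g^{-1}v_i$, rescaled to lie in $S$. This nearby design falls under (i), a contradiction. ∎

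## 5. Proof of Theorem 2.2

Put $\varrho_t=\rho(R(t))$ and $\theta_t=\Sigma(R(t))^{-1}x_0$, and let $\Theta_t$ be $\theta_t$ written as an $M\times M$ matrix. The process $\varrho_t$ is positive, predictable and nondecreasing, and $\varrho_T=\hat\rho$. The definition of the weights gives
$$\sum_jb_j(t)w_jw_j^\top=e_ke_k^\top-\Theta_t,\qquad\sum_jb_j(t)^2+|\Theta_t|^2=\varrho_t^2 .$$

**Lemma 5.1.** *We have $\sum_{j:X_j\le T}b_j(X_j)^2/\varrho_{X_j}\le4\hat\rho$ and $\mathsf E\hat\rho^2\le2\rho(p)^2$.*

*Proof.* Recall that $x_0^\top\Sigma^{-1}x_0=\max_\theta(2x_0^\top\theta-\theta^\top\Sigma\theta)$. Taking $\Sigma=\Sigma(R(t+))$ and $\theta=\theta_t$, we get $\varrho_{t+}^2\ge\varrho_t^2+\sum_{X_j=t}b_j(t)^2$. Therefore
$$\sum_{X_j=t}b_j(t)^2\le\min(\varrho_t^2,\ \varrho_{t+}^2-\varrho_t^2)\le3\varrho_t(\varrho_{t+}-\varrho_t).$$
Divide by $\varrho_t$ and sum over $t<T$. The time $t=T$ adds at most $\hat\rho$. This proves the first assertion.

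If $\Sigma\succeq I$, $|x|\le1$, and $\iota$ is a Bernoulli variable with mean $a$, the Sherman–Morrison formula gives
$$\mathsf E(\Sigma+\iota xx^\top)^{-1}=\Sigma^{-1}-\frac{a\,\Sigma^{-1}xx^\top\Sigma^{-1}}{1+x^\top\Sigma^{-1}x}\preceq\Bigl(\Sigma+\frac a2xx^\top\Bigr)^{-1}.$$
Apply this to the independent variables $R_j(T)$ one at a time. We obtain $\mathsf E\hat\rho^2\le\rho(p/2)^2\le2\rho(p)^2$. ∎

Put $s=Y_k(T)$ and $y(t)=Y(t)/Y_k(t)$. Then $y_k\equiv1$ and $0\le y_m\le1/s$. Monotonicity of $Y_m$ and $Y_k$ gives $\|y_m\|_b\le2/s$. Define
$$U_m(t)=r_m(y;t)-\mathbb 1\{m=k\}\Lambda_k(t),\qquad\eta=\sum_m\|U_m\|_\infty .$$
The factor $\langle w_j,y\rangle$ cancels the denominator in (1). Hence the compensator of the vector $r(y;\cdot)$ is
$$\int\sum_jb_jw_jw_j^\top\frac{dN}{Y_k}=e_k\Lambda_k-\int\Theta\,\frac{dN}{Y_k}.$$
Thus $U=U^0-\int\Theta\,dN/Y_k$, where $U^0=\sum_j\int b_j\langle w_j,y\rangle w_j\,dZ_j$. The second term of $U$ contributes at most $M^{3/2}\hat\rho/s$ to $\eta$.

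By Lemma 3.1, $\|U_m^0\|_\infty\le2\hat\rho^{1/2}\|\int\varrho^{-1/2}dU_m^0\|_\infty$. Inequality (7) and Lemma 5.1 give
$$\mathsf E\sum_m\frac{\|U_m^0\|_\infty^2}{\hat\rho}\le\frac{16}{s^2}\,\mathsf E\sum_{j:X_j\le T}\frac{b_j(X_j)^2}{\varrho_{X_j}}\le\frac{64}{s^2}\,\mathsf E\hat\rho .$$
Consequently, $\mathsf E(\eta^2/\hat\rho)\le2(64M+M^3)s^{-2}\,\mathsf E\hat\rho$.

The key step is the symmetry
$$\sum_m\int_{(0,t]}\hat z_m\,dr_m(y;\cdot)=\sum_m\int_{(0,t]}y_m\,dr_m(\hat z;\cdot).$$
Both sides equal $\sum_{X_j\le t}\delta_jb_j(X_j)\langle w_j,y(X_j)\rangle\langle w_j,\hat z(X_j)\rangle$. Since $y_k=\hat z_k=1$, this can be rewritten as
$$r_k(\hat z;t)-\Lambda_k(t)=\sum_m\int_{(0,t]}\hat z_m\,dU_m-\sum_{m\ne k}\int_{(0,t]}y_m\,dr_m(\hat z;\cdot).$$
This identity is exact and does not require $\hat z$ to be close to $y$.

We have $\Phi(\hat z)\le\Phi(y)\le\eta+2\hat\rho/s$. Lemma 3.1 therefore gives
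$$\|r_k(\hat z;\cdot)-\Lambda_k\|_\infty\le\Bigl(\frac\eta{\hat\rho}+\frac2s\Bigr)\Phi(\hat z)\le\frac{2\eta^2}{\hat\rho}+\frac{8\hat\rho}{s^2}.$$
Taking expectations and applying Lemmas 5.1 and 3.2, we obtain (5).

On $\mathcal P_\sigma$ we have $p_j\ge\sigma^2$, so $\rho(p)\le\rho_n/\sigma$. This gives the upper bound in (6).

For the lower bound, let $M=2$ and let $q$ attain the maximum in (3) with all $p_j=1$. Write $q$ in the form (2) with the basis $z=(1,1)$, $y=(1,\sigma)$ and with $|u|,|u'|\le C_\sigma$. Apply Lemma 3.3 with $a=a(\sigma)$ so small that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point bound [16, Chapter 2] then shows that every estimator has risk at least $a\rho_n/4$ at one of the two models. Since $z=\mathbf 1$, both models belong to the stated subclass. ∎

## 6. Proof of Theorem 2.3

We use the construction of Section 4 with $\varepsilon=0$ and $h=n^{-1/2}/\ln n$. For a subject of the main half with $\delta_j=1$ and $X_j\le T$, let $\Delta_j=(\phi(w_j)-\hat H_{X_j})/n_{X_j}$. Deaths are almost surely not tied, so the $\Delta_j$ are the jumps of $W$.

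If $X_j\in I_l$, let $\hat\Psi'_j,\hat\Psi''_j$ be the derivatives of $\Psi$ at $(\hat V(I_l),\hat H_{\tau_l})$. Set them equal to zero if $X_j>\tau_J$ or $\hat V(I_l)=0$. With sums over these subjects, put
$$\check\Lambda=\tilde\Lambda_k(T)-\frac12\sum_j\hat\Psi''_j[\Delta_j,\Delta_j],\qquad\hat s^2=\sum_j\Bigl(\frac1{n_{X_j}}+\hat\Psi'_j\Delta_j\Bigr)^2.\tag{18}$$

By (15) and its proof, with probability tending to one both halves have at least $\sigma^2n/4$ subjects at risk at $T$, and $\hat\nu_t\in\mathcal N$ for all $t\le T$. On this event $\hat\nu_t$ has variation at most $8/\sigma^2$. We may therefore multiply all martingale integrands by the predictable indicator $\mathbb 1\{n_t\ge\sigma^2n/4\}$, or by its pilot analogue. The martingales then have jumps at most $C/n$ and predictable variation at most $C|I|/n$ on any interval $I$.

*The partition is fine.* In case (iii), $\gamma^-\gamma(\lambda)=\lambda-\alpha(\lambda)\mathbf 1$, so $\Lambda^*=\Lambda-A\mathbf 1$. By (14), all $\Lambda_m-\Lambda_1$ have oscillation $O_P(n^{-1/2})$, uniformly over the intervals $I_l$ and $(\tau_J,T]$. Put $a=1/(4\kappa)$. By assumption, with probability tending to one all these intervals are shorter than $n^{-a}$.

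Let $\zeta$ be the largest oscillation of $W,B,W^\circ,B^\circ$ over intervals of length $n^{-a}$. Divide $[0,T]$ into $O(n^a)$ blocks of this length. On each block, the oscillation of $W$ or $W^\circ$ has fourth moment $O(n^{-2-2a})$ by the Burkholder–Davis–Gundy inequality. The variation of $B$ or $B^\circ$ on a block has second moment $O(n^{-1-2a})$ by (15). Summing over the blocks gives $\zeta=O_P(n^{-1/2-a/4})$. Hence
$$\chi:=\zeta/h+\|\hat H-H\|_\infty=O_P(n^{-a/4}\ln n).$$
Since $|V(I_l)|\ge h-2\zeta$, with probability tending to one $|V(I_l)|\ge 3h/4$ for all $l$, and $J\le C/h$.

*Linearization.* Apply Lemma 4.2 to the path $\hat\nu_t$, with $\omega=h+3\zeta$. Since $h=o(n^{-1/2})$,
$$\Lambda_k(T)=(A+B_0)(T)+\sum_l\Psi((V+B)(I_l),\hat H_{\tau_l})+o_P(n^{-1/2}).$$
Let $\Psi'_l,\Psi''_l$ be the derivatives of $\Psi$ at $(V(I_l),H_{\tau_l})$. They are $\mathcal G$-measurable. By Taylor's formula,
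$$\Psi(\hat V(I_l),\hat H_{\tau_l})-\Psi((V+B)(I_l),\hat H_{\tau_l})=\Psi'_lW(I_l)+\tfrac12\Psi''_l[W(I_l),W(I_l)]+\epsilon_l,$$
where
$$|\epsilon_l|\le C_\Psi\Bigl(\frac{|B(I_l)|}h+\|\hat H-H\|_\infty\Bigr)\zeta+C_\Psi\frac{\chi|W(I_l)|^2}h .$$
By (16) and (17),
$$\sum_l|\epsilon_l|=\chi\,O_P\bigl(n^{-1/2}+(nh)^{-1}\bigr)=o_P(n^{-1/2}).$$

Replacing $\hat\Psi''_j$ by $\Psi''_l$ in (18) costs at most $C_\Psi\chi\sum_j|\Delta_j|^2/h=o_P(n^{-1/2})$. Integration by parts gives
$$\tfrac12\Psi''_l[W(I_l),W(I_l)]-\tfrac12\sum_{X_j\in I_l}\Psi''_l[\Delta_j,\Delta_j]=\int_{I_l}\Psi''_l[W(t-)-W(\tau_{l-1}),\,dW(t)].$$
The integrands are predictable and bounded by $C_\Psi\zeta/h=o_P(1)$. By Lenglart's inequality [14, Section II.5], the sum of these integrals is $o_P(n^{-1/2})$. Thus, with $j$ running over the main half,
$$\check\Lambda-\Lambda_k(T)=\sum_j\int_0^Tf_j\,dZ_j+o_P(n^{-1/2}),\qquad f_j(t)=R_j(t)\,\frac{1+\Psi'_l(\phi(w_j)-\hat H_t)}{n_t}\quad(t\in I_l).$$
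For $t>\tau_J$ we put $\Psi'_l=0$ in this formula.

*The limit law.* We have $|f_j|\le C_\Psi/n$. The predictable variation of the martingale is $s^2=\sum_j\int_0^Tf_j^2\,dA_j$. Let $\bar s^2$ be the same expression with $n_t,\hat\nu_t$ replaced by $\mathsf En_t,\nu_t$. It is $\mathcal G$-measurable. Both expressions are integrals of quadratic polynomials in the bounded coefficients $\Psi'_l$, so (15) gives $n(s^2-\bar s^2)\to0$ in probability.

The function $1+\Psi'_l(\phi-H_t)$ has $\nu_t$-mean one, and all hazard rates lie in $[c,1/c]$. Hence $n\bar s^2$ lies between two positive constants. After division by $\bar s$, the martingale has jumps $O(n^{-1/2})$ and predictable variation tending to one. By the martingale central limit theorem [14, Section II.5], its terminal value converges weakly to $N(0,1)$.

Finally, $|\hat\Psi'_j-\Psi'_l|\le C_\Psi\chi$, and $\sum_j\int f_j^2\,dZ_j=O_P(n^{-3/2})$ by (7). Therefore $n(\hat s^2-s^2)\to0$ in probability. ∎

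## 7. Examples

**Staggered entry.** Take the design $w_j^1=j/n$, $w_j^2=1-j/n$ used in the simulations of [2], and let $j$ be the order of entry into the study. Suppose that the last quarter of the subjects is censored before $T$, nobody else is censored by time $T$, and no death occurs before $T$. The weights of [2] for the first component behave as $6x-2$, where $x=j/n$. The estimator of $F_1(T)$ from [2] therefore converges to
$$\frac{\int_0^{3/4}(6x-2)\bigl(xF_1(T)+(1-x)F_2(T)\bigr)dx}{\int_0^{3/4}(6x-2)\,dx}=\frac32F_1(T)-\frac12F_2(T).$$
By (3) and (5), estimator (4) has risk $O(n^{-1/2})$.

**Two groups.** Let $M=2$ and let $\mathcal D$ consist of two interior points of $S$. Lemma 3.3 with $z=\mathbf 1$ gives two indistinguishable models with different $F_k$. One has only component-specific censoring, and the other has only group-specific censoring. So no estimator is consistent under both classical assumptions. With a third group, estimator (4) is consistent under both and under their combination.

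**Weakly varying concentrations.** Let $M=2$, $n\ge3$, and let the $w_j^1$ be equally spaced over an interval of length $\Delta$ centered at $1/2$. Expanding $q$ in powers of $w^1-1/2$ in (3) gives $\rho_n\asymp(1+n\Delta^4)^{-1/2}$. Uniformly consistent estimation on $\mathcal P_\sigma$ is thus possible if and only if $n\Delta^4\to\infty$.

**Hardy–Weinberg proportions.** Let $w=(x^2,\,2x(1-x),\,(1-x)^2)$, where $x$ takes at least five values, and assume (D). The concentrations are linearly independent. The only quadratic forms vanishing on $\mathcal D$ are the multiples of the masking form
$$\bigl(w^1+\tfrac12w^2\bigr)^2-w^1\langle w,\mathbf 1\rangle .$$
It vanishes at $e_1$ and $e_3$ but not at $e_2$. Hence (4) estimates the distributions of both homozygotes at the rate $n^{-1/2}$ on $\mathcal P_\sigma$, while that of the heterozygote is not identifiable.

## 8. Concluding remarks

We found which designs satisfying (D) allow a component to be estimated when censoring has both a subject-specific and a component-specific part. For almost every identifiable grouped design, and for every identifiable two-component design, the rate on $\mathcal P_\sigma$ is $n^{-1/2}$.

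Some structure of the censoring is necessary. Suppose that all $w_j^m\ge a>0$, and that subject $j$ in component $m$ escapes an initial censoring with probability $a/w_j^m$. Then all components are equally represented among the survivors, and a permutation of the $F_m$ does not change the law of the data.

Three questions are not settled here: the general rate for designs satisfying (ii) but not (iii), a matching finite-sample bound for $M\ge3$, and asymptotic efficiency. The estimators have not been studied by simulation.

## Bibliography

1. E. L. Kaplan and P. Meier, *Nonparametric estimation from incomplete observations*, J. Amer. Statist. Assoc. **53** (1958), 457–481.
2. R. E. Maĭboroda and V. G. Khizanov, *A modified Kaplan–Meier estimator for a model of mixtures with varying concentrations*, Theory Probab. Math. Statist. **92** (2016), 109–116.
3. R. D. Gill and S. Johansen, *A survey of product-integration with a view toward application in survival analysis*, Ann. Statist. **18** (1990), 1501–1555.
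4. R. E. Maĭboroda, *Asymptotic normality of Kaplan–Meier estimators for mixtures with varying concentrations*, Theory Probab. Math. Statist. **96** (2018), 133–144.
5. A. Yu. Ryzhov, *Estimates of distributions of components in a mixture from censoring data*, Theory Probab. Math. Statist. **69** (2004), 167–174.
6. Y. Wang, T. P. Garcia, and Y. Ma, *Nonparametric estimation for censored mixture data with application to the Cooperative Huntington's Observational Research Trial*, J. Amer. Statist. Assoc. **107** (2012), 1324–1338.
7. J. Qin, T. P. Garcia, Y. Ma, M.-X. Tang, K. Marder, and Y. Wang, *Combining isotonic regression and EM algorithm to predict genetic risk under monotonicity constraint*, Ann. Appl. Stat. **8** (2014), 1182–1208.
8. A. Ying, *Proximal survival analysis to handle dependent right censoring*, arXiv:2208.07014.
9. O. O. Aalen, *A linear regression model for the analysis of life times*, Statist. Med. **8** (1989), 907–925.
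10. P. L. Davies and A. Kovac, *Local extremes, runs, strings and multiresolution*, Ann. Statist. **29** (2001), 1–65.
11. R. L. Karandikar, *On pathwise stochastic integration*, Stochastic Process. Appl. **57** (1995), 11–18.
12. E. C. Levy, *Complex-curve fitting*, IRE Trans. Automatic Control **AC-4** (1959), 37–43.
13. R. Balan, P. Casazza, and D. Edidin, *On signal reconstruction without phase*, Appl. Comput. Harmon. Anal. **20** (2006), 345–356.
14. P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding, *Statistical Models Based on Counting Processes*, Springer, New York, 1993.
15. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
16. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
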